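\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{hyperref}
\renewcommand\thesection{\Roman{section}}
\newtheorem{Theor}{Theorem}
\newtheorem{rk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bfseries RIP constants of Paley tight frames: halving the tournament bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Paley matrix of prime order $p$ is a standard candidate for a deterministic compressed sensing matrix with the restricted isometry property (RIP). Gershgorin's theorem bounds its RIP constant $\delta_k$ by $(k-1)/\sqrt p$. For $p\equiv3 \bmod 4$, Arian and Y\i lmaz lowered this to $\frac2\pi\cdot k/\sqrt p$. Their constant is the best that can be deduced from the fact that the signs in the Gramian matrix form a tournament.

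We halve both constants, unconditionally. For every $\varepsilon>0$ there is $c>0$ such that, for all large $p$ and all $k\ge p^{1/2-c}$, we have $\delta_k\le(\frac1\pi+\varepsilon)k/\sqrt p$ if $p\equiv3\bmod 4$, and $\delta_k\le(\frac12+\varepsilon)k/\sqrt p$ if $p\equiv1\bmod4$. Asymptotically this doubles the sparsity level at which recovery is guaranteed, although that level remains of order $\sqrt p$. The main step is to show that for any two sets $A,B$ of size at least $p^{1/2-c}$, the proportion of quadratic residues among the differences $a-b$ lies between $\frac14-\varepsilon$ and $\frac34+\varepsilon$. The proof combines the polynomial method with error-locator polynomials in about $\log p$ variables.

Index Terms--compressed sensing, deterministic matrices, Paley tight frame, restricted isometry property, character sums, Stepanov's method, error locators.
\end{abstract}

The RIP constant of order $k$ of a matrix $\Phi$ with $m$ rows and unit norm columns is
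$$\delta_k=\max_{|S|=k}\|\Phi_S^*\Phi_S-I\|,$$
where $\Phi_S$ consists of the columns indexed by $S$. The condition $\delta_{2k}<1/\sqrt2$ guarantees recovery of $k$-sparse signals by $\ell_1$ minimization \cite{CZ}. For a matrix of coherence $\mu$, Gershgorin's theorem gives $\delta_k\le(k-1)\mu$. For a redundant frame this certifies recovery only when $k=\mathcal O(\sqrt m)$, a limitation known as the square-root barrier. Specially designed matrices pass the barrier: the first were found by Bourgain et al.\ \cite{BDFKK}, and K\"ummerle and Mixon \cite{KM} recently reached $k=m^{2/3-o(1)}$.

Much less is known about the Paley matrix, which has $m=(p+1)/2$ and $\mu=1/\sqrt p$. It is conjectured to pass the barrier \cite{BFMW}, \cite[Conjecture 29]{open}, and this follows from unproved hypotheses on character sums \cite{BMM,Satake}. The best unconditional estimate that we know of is due to Arian and Y\i lmaz \cite[Theorem 2]{AY}:
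\begin{equation}\label{AYbound}
\delta_k\le\frac2\pi\cdot\frac k{\sqrt p}\qquad(p\equiv3\bmod4).
\end{equation}
Their proof applies to every tournament, and the constant $2/\pi$ is asymptotically attained by transitive tournaments. It gives nothing for $p\equiv1\bmod4$.

To do better one has to use the arithmetic of the Legendre symbol $\chi$. What is needed is cancellation in $\sum_{a\in A,b\in B}\chi(a-b)$ for arbitrary sets whose size is a small multiple of $\sqrt p$, where the classical bound $\sqrt{p|A||B|}$ is trivial. Hanson and Petridis \cite{HP} showed by Stepanov's method that the terms of this sum cannot all equal $1$, or all equal $-1$, when $|A||B|>(p-1)/2$. Cochrane \cite{Co} recently reached the same conclusion for $|A|,|B|\ge10p^{2/5}$. These theorems produce one exceptional term, whereas a change in the leading constant of \eqref{AYbound} requires a positive proportion of them.

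We show that each sign occurs with proportion at least $\frac14-\varepsilon$ when $|A|,|B|\ge p^{1/2-c}$ (Theorem \ref{charsum}). From this we deduce that $2/\pi$ in \eqref{AYbound} can be replaced by $1/\pi+\varepsilon$, and that the Gershgorin bound can be halved for $p\equiv1\bmod4$ (Theorem \ref{main}). We do not break the square-root barrier.

The closest earlier argument is Cochrane's. From it we take the idea of working on a Cartesian power of $B$, the use of a recurrence to show that Taylor coefficients span a small space, and the idea of proving nonvanishing by expanding at the points of $B$. The shift of the exponent $(p-1)/2$ that we use appears already in \cite{HP}. We add two ingredients. The first is to absorb the exceptional terms with error-locator polynomials, as in the Welch--Berlekamp decoder \cite{WB}. We multiply many of these together so that the law of large numbers applies, as in the proof of Roth's theorem \cite{Roth}. The second is a lower bound for the span of derivatives on an $r$-dimensional grid that loses only a factor close to $1$ per dimension (Proposition \ref{lower}). This accuracy is what lets us reach the proportion $\frac14$.

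\section{Paley tight frames and their Gramian matrices}\label{frames}

We use the construction of \cite{BFMW} in the form studied in \cite{AY}, but we allow both residue classes of $p$ modulo $4$.

\begin{defi}\label{paley}
Let $p$ be an odd prime. The Paley matrix $\Phi$ has a row for each of the $(p+1)/2$ squares $q\in\F$, including $0$, and a column for each $a\in\F$. Its entries are $\Phi_{0,a}=\sqrt{1/p}$ and $\Phi_{q,a}=\sqrt{2/p}\,\exp(2\pi\mathrm i\,qa/p)$ for $q\ne0$.
\end{defi}

Put $\chi(0)=0$, and for $S\subseteq\F$ let $X_S=(\chi(a-b))_{a,b\in S}$. By the evaluation of the quadratic Gauss sum, $\Phi_S^*\Phi_S-I$ is $X_S/\sqrt p$ times a scalar of modulus one. Therefore
\begin{equation}\label{gram}
\delta_k=\frac1{\sqrt p}\max_{|S|=k}\|X_S\|.
\end{equation}
The matrix $X_S$ is symmetric if $p\equiv1\bmod4$ and skew-symmetric if $p\equiv3\bmod4$. In the second case \eqref{AYbound} follows from the next result, which we also need.

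\begin{Theor}[Deng, Li, Shader and So \cite{DLSS}]\label{deng}
A skew-symmetric $k\times k$ matrix with entries in $\{0,1,-1\}$ has norm at most $\cot(\pi/2k)\le2k/\pi$. The value $\cot(\pi/2k)$ is attained when all entries above the diagonal equal $1$.
\end{Theor}

\begin{rk}
Every tournament on $2^{k-1}$ vertices has a transitive subtournament on $k$ vertices. Hence $\delta_k=\cot(\pi/2k)/\sqrt p$ when $p\equiv3\bmod4$ and $p\ge2^{k-1}$, and a substantial improvement of \eqref{AYbound} must assume that $k$ grows with $p$. In particular, the inequality $\delta_k\le k^{0.7}/\sqrt p$ fails for each fixed $k\ge6$ once $p$ is large. That inequality is the induction base of the conditional argument in \cite[Section V]{AY}, which we do not use.
\end{rk}

\section{Halving the RIP bounds using character sums}\label{halving}

The arithmetic input is the following estimate. Its proof occupies Sections \ref{upper}--\ref{locators}.

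\begin{Theor}\label{charsum}
For every $0<\varepsilon<1/2$ there is $c>0$ such that, for all sufficiently large primes $p$ and all $A,B\subseteq\F$ with $|A|,|B|\ge p^{1/2-c}$,
$$\Big|\sum_{a\in A}\sum_{b\in B}\chi(a-b)\Big|\le\Big(\frac12+\varepsilon\Big)|A||B|.$$
\end{Theor}

Our main result follows from it.

\begin{Theor}\label{main}
For every $0<\varepsilon<1/2$ there is $c>0$ such that, for all sufficiently large primes $p$ and all $k$ with $p^{1/2-c}\le k\le p$, the matrix of Definition \ref{paley} satisfies
$$\delta_k\le\Big(\frac1\pi+\varepsilon\Big)\frac k{\sqrt p}\quad\text{if }p\equiv3\bmod4,
\qquad
\delta_k\le\Big(\frac12+\varepsilon\Big)\frac k{\sqrt p}\quad\text{if }p\equiv1\bmod4.$$
\end{Theor}

\begin{rk}
In both theorems the proof gives $c$ of order $\varepsilon^2/\log(1/\varepsilon)$. It is essential that $p$ is prime. In a field of order $\ell^2$ every element of the subfield of order $\ell$ is a square, so the analogue of Theorem \ref{charsum} is false there.
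\end{rk}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\tau=\varepsilon/49$. Let $c_0$ be the exponent that Theorem \ref{charsum} gives for $\tau$, and put $c=c_0/2$. Fix $S$ with $|S|=k$ and let $\lambda=\|X_S\|$. We may assume $\lambda\ge k/4$, since $1/4<1/\pi$.

The matrix $X_S$ is normal, so it has an eigenvector $y$ with $\|y\|_2^2=k$ whose eigenvalue has modulus $\lambda$. From $\lambda|y_a|\le\|y\|_1\le k$ we get $|y_a|\le4$ for all $a$. Define $\omega(\zeta,\zeta')$ to be $\operatorname{Im}(\bar\zeta\zeta')$ if $p\equiv3\bmod4$ and $\operatorname{Re}(\bar\zeta\zeta')$ otherwise. By the skew-symmetry or symmetry of $X_S$,
$$k\lambda=|y^*X_Sy|=\Big|\sum_{a,b\in S}\chi(a-b)\,\omega(y_a,y_b)\Big|.$$

Round each $y_a$ to a nearest point $\tilde y_a$ of a fixed finite $\tau$-net of the disc of radius $4$. This changes each value of $\omega$ by at most $8\tau$. For large $p$, the level sets of $\tilde y$ of size less than $p^{1/2-c_0}$ contain at most $\tau k$ points in total. The pairs involving such a point contribute at most $32\tau k^2$. On a product of two of the other level sets, $\omega(\tilde y_a,\tilde y_b)$ is constant and Theorem \ref{charsum} applies. Hence
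$$k\lambda\le\Big(\frac12+\tau\Big)\sum_{a,b}|\omega(\tilde y_a,\tilde y_b)|+40\tau k^2
\le\Big(\frac12+\tau\Big)\sum_{a,b}|\omega(y_a,y_b)|+48\tau k^2 .$$

The last sum is at most $\|y\|_1^2\le k^2$, which gives $\lambda\le(\frac12+\varepsilon)k$. If $p\equiv3\bmod4$, the sum equals $|y^*Zy|$ for the skew-symmetric matrix $Z=(\operatorname{sgn}\omega(y_a,y_b))_{a,b}$. By Theorem \ref{deng} it is then at most $2k^2/\pi$, which gives $\lambda\le(\frac1\pi+\varepsilon)k$. The theorem follows from \eqref{gram}.
\end{proof}

Since $\delta_k$ is nondecreasing in $k$, for large $p\equiv3\bmod4$ the recovery condition $\delta_{2k}<1/\sqrt2$ now holds whenever
$$2k\le(\pi-\varepsilon)\sqrt{p/2}.$$
The bound \eqref{AYbound} gives $\pi/2$ in place of $\pi-\varepsilon$. For $p\equiv1\bmod4$ the corresponding factor rises from $1$ to $2-\varepsilon$.

\section{An upper bound for spans of Taylor coefficients}\label{upper}

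We prove Theorem \ref{charsum} by estimating the dimension of one space of functions in two ways. This section provides the upper bound and the next provides the lower bound. Neither involves $\chi$.

Let $T$ be an indeterminate, $K=\F(T)$ and $\partial=d/dT$. Let $B_1,\dots,B_r$ be pairwise disjoint subsets of $\F$ whose sizes $n_i$ satisfy $n/2\le n_i\le n$. For $I\subseteq[r]=\{1,\dots,r\}$ put
$$\Omega_I=\prod_{i\in I}B_i,\qquad \Pi_I(T,u)=\prod_{i\in I}(T-u_i).$$
Let $\cQ_e(I)$ be the space of polynomials over $\F$ in the variables $u_i$, $i\in I$, of degree at most $e$ in each variable. We omit $I$ when $I=[r]$.

By evaluation on $\Omega_I$, we regard a polynomial in $u$ as a vector in $\F^{\Omega_I}$, and a polynomial in $T$ and $u$ as a vector in $K^{\Omega_I}$. Vectors are multiplied and differentiated coordinatewise. For subspaces $\cX,\cY$ we write $\cX\cY$ for the span of all products, so that $\cQ_e\cQ_{e'}=\cQ_{e+e'}$.

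\begin{defi}\label{jets}
Fix $x_0\in\F$ outside $B_1\cup\dots\cup B_r$ and an integer $M$ with $1\le M\le p$. For an integer $\alpha$, possibly negative, expand $\Pi(x_0+z,u)^\alpha=\sum_{j\ge0}w_j(u)z^j$. We denote by $\cJ_\alpha\subseteq\F^\Omega$ the span of $w_0,\dots,w_{M-1}$.
\end{defi}

Multiplication by $\cJ_\alpha$ could increase the dimension of a space by a factor $M$. The next lemma gives a factor of about $M/e$ instead. It extends the count in \cite[Section 3.2]{Co} to arbitrary subspaces.

\begin{lem}\label{small}
For every subspace $\cX\subseteq\F^\Omega$ and every integer $e\ge1$,
$$\dim(\cJ_\alpha\cX)\le\Big(1+\frac Me\Big)\dim(\cQ_e\cX).$$
\end{lem}

\begin{proof}
Write $\Pi(x_0+z,u)=\sum_l\pi_l(u)z^l$. Each $\pi_l$ lies in $\cQ_1$, and $\pi_0$ has no zero on $\Omega$. Comparing coefficients of $z^{j-1}$ in $\Pi\,\partial(\Pi^\alpha)=\alpha(\partial\Pi)\Pi^\alpha$ gives
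\begin{equation}\label{recur}
j\pi_0w_j=\sum_{l=1}^j(\alpha l+l-j)\,\pi_lw_{j-l}.
\end{equation}
By the pigeonhole principle there is $0\le g<e$ with
$$\dim(\cQ_{g+1}\cX)-\dim(\cQ_g\cX)\le\frac1e\dim(\cQ_e\cX).$$
Put $\cY=\cQ_{g+1}\cX$ and $\cY'=\pi_0\cQ_g\cX$. Then $\cY'$ is a subspace of $\cY$ of codimension at most $\dim(\cQ_e\cX)/e$.

For $1\le j<M$ we may divide \eqref{recur} by $j$, and we obtain $w_j\cY'\subseteq\sum_{l<j}w_l\cY$. So adding $w_j\cY$ to $\sum_{l<j}w_l\cY$ raises the dimension by at most $\dim(\cQ_e\cX)/e$. Since $\cX\subseteq\cY\subseteq\cQ_e\cX$, the lemma follows.
\end{proof}

\section{A lower bound for spans of derivatives}\label{lowersec}

We keep the notation of Section \ref{upper}. If we allow far more derivatives, they span a large part of $K^\Omega$.

\begin{prop}\label{lower}
Let $e,C,D$ be integers with $1\le e\le n$, $C\ge6n/e$ and $C^rn\le D\le p-C^rn$, and suppose $2r<n$. Then the vectors $Q\,\partial^j(\Pi^D)$, with $Q\in\cQ_e$ and $0\le j<C^rn$, span a $K$-subspace of $K^\Omega$ of dimension at least $\theta^r|\Omega|$, where
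$$\theta=\frac{C-4}{C+6n/e}\Big(1-\frac{2r}n\Big).$$
\end{prop}

The proof adds one variable at a time, and rests on three lemmas. The first is an interpolation statement related to the subspace design bound of Guruswami and Kopparty \cite{GK}. We prove it by the classical Wronskian argument for exponential polynomials.

\begin{lem}\label{interp1}
Let $B\subseteq\F$ with $|B|\le n$. Let $1\le e\le n$ and $h\ge1$, and suppose that $t=n+\lceil hn/e\rceil\le p$. Given $g_b\in\F[T]$ for $b\in B$, there is $G\in\F[T,u]$ with $\deg_TG<t$, $\deg_uG\le e$ and
$$G(T,b)\equiv g_b\pmod{(T-b)^h}\qquad(b\in B).$$
\end{lem}

\begin{proof}
Suppose not. Since $h\le p$, duality gives constants $c_{b,j}$, not all zero, such that
$$\sum_{b\in B}\sum_{j<h}c_{b,j}(\partial^jG)(b,b)=0$$
for every $G$ with the stated degrees. Put $P_b(x)=\sum_jc_{b,j}x^j$ and $E_b(x)=\sum_{\nu<t}b^\nu x^\nu/\nu!$. Taking $G=T^\nu u^l$ for all $\nu<t$ shows that
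$$\sum_bb^lE_bP_b\equiv0\pmod{x^t}\qquad(0\le l\le e).$$
We have $E_b'\equiv bE_b \pmod{x^{t-1}}$, so differentiating $j<t$ times gives
\begin{equation}\label{expo}
\sum_bb^lE_b\Big(\frac d{dx}+b\Big)^jP_b\equiv0\pmod{x^{t-j}}.
\end{equation}

Let $B^*=\{b:P_b\ne0\}$ and $q=|B^*|$. Consider the $q\times q$ matrix $U$ with entries $(d/dx+b)^jP_b$, where $0\le j<q$ and $b\in B^*$. The coefficient of $x^{\sum\deg P_b}$ in $\det U$ is a Vandermonde determinant times the leading coefficients of the $P_b$. So $\det U$ is nonzero, and its degree is less than $qh$.

Multiply $U$ on the right by the matrix $(b^lE_b)_{b\in B^*,\,0\le l<q}$, which is invertible at $x=0$. By \eqref{expo}, the first $\min(q,e)$ columns of the product are divisible by $x^{t-q}$. Hence $\min(q,e)(t-q)<qh$, and so $t<q+h\max(1,q/e)\le n+hn/e$. This contradicts the definition of $t$.
\end{proof}

In several variables, the degrees needed for interpolation simply add up.

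\begin{lem}\label{interp2}
Let $e,h,t$ be as in Lemma \ref{interp1}. Let $i\in I\subseteq[r]$, $b\in B_i$ and $g\in\cQ_e(I\setminus\{i\})[T]$. Then there is $G\in\cQ_e(I)[T]$ with $\deg_TG<|I|t$ such that
$$G|_{u_i=b}\equiv g\pmod{(T-b)^h},\qquad G|_{u_{i'}=b'}\equiv0\pmod{(T-b')^h}$$
for all pairs $(i',b')\ne(i,b)$ with $i'\in I$ and $b'\in B_{i'}$.
\end{lem}

\begin{proof}
The sets $B_{i'}$ are disjoint. By the Chinese remainder theorem, all the congruences are therefore satisfied by $\phi g$ for a suitable $\phi\in\F[T]$. It remains to lower the degree.

For $i'\in I$ and $0\le l\le e$, Lemma \ref{interp1} gives a polynomial
$$N_{i',l}(T,u_{i'})=T^tu_{i'}^l+(\text{terms of lower degree in }T),$$
of degree at most $e$ in $u_{i'}$, such that $(T-b')^h$ divides $N_{i',l}(T,b')$ for all $b'\in B_{i'}$. A product $\prod_{i'\in I}N_{i',l_{i'}}$ lies in $\cQ_e(I)[T]$ and satisfies all the congruences with right side $0$. Its leading term in $T$ is $T^{|I|t}\prod_{i'} u_{i'}^{l_{i'}}$. By subtracting $\F[T]$-multiples of these products from $\phi g$, we remove every term of degree at least $|I|t$ in $T$.
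\end{proof}

The third lemma says that, on average, little rank is lost when $T$ is specialized to a point of another set $B_i$.

\begin{lem}\label{special}
Let $I\subseteq[r]$, $i\in[r]\setminus I$ and $1\le\ell\le D$. Let $R$ be the dimension of the $K$-span of the vectors $Q\,\partial^j(\Pi_I^D)$ with $Q\in\cQ_e(I)$ and $j<\ell$. For $b\in B_i$, let $W_b\subseteq\F^{\Omega_I}$ be spanned by the Taylor coefficients at $T=b$, of order less than $2\ell$, of the vectors $Q\Pi_I^D$ with $Q\in\cQ_e(I)$. Then
$$\sum_{b\in B_i}\dim W_b\ge(n_i-r)R.$$
\end{lem}

\begin{proof}
Choose $R$ of the vectors $Q\,\partial^j(\Pi_I^D)$ as columns, and a set $\Omega^*$ of $R$ coordinates as rows, so that the determinant $\Delta(T)$ is nonzero. Each entry in row $u$ is $\Pi_I(T,u)^{D-\ell}$ times a polynomial of degree at most $r\ell$. As $\Pi_I(T,u)$ has no root in $B_i$, the polynomial $\Delta$ has at most $r\ell R$ roots in $B_i$, counted with multiplicity.

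Suppose that $\dim W_b=R-q_b$ with $q_b>0$. Then $q_b$ independent $\F$-linear forms in the coordinates from $\Omega^*$ vanish on $W_b$. Each of them sends every $Q\Pi_I^D$ to a multiple of $(T-b)^{2\ell}$, and hence sends every column to a multiple of $(T-b)^\ell$. Row operations over $\F$ now show that $(T-b)^{q_b\ell}$ divides $\Delta$. The sum of these $q_b$ is therefore at most $rR$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
For $I\subseteq[r]$, let $R_I$ be the dimension of the $K$-span of the vectors $Q\,\partial^j(\Pi_I^D)$ with $Q\in\cQ_e(I)$ and $j<C^{|I|}n$. We prove that $R_I\ge\theta^{|I|}|\Omega_I|$ by induction on $s=|I|$. The base case is $R_\emptyset=1$.

Let $s\ge1$ and put
$$\ell=C^{s-1}n,\qquad h=4\ell,\qquad t=n+\lceil hn/e\rceil .$$
Then $t\le6\ell n/e\le C\ell\le D<p$. Let $\cH$ be the $\F$-span of the vectors $\partial^j(G\Pi_I^D)$, where $j<C\ell$, $G\in\cQ_e(I)[T]$ and $\deg_TG<st$. We estimate $\dim\cH$ from both sides.

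\medskip
\noindent\textbf{Step 1: an upper bound for $\dim\cH$.}
By the Leibniz rule, $\cH$ lies in the $K$-space of dimension $R_I$ defined above. A vector in that space is determined by a fixed set of $R_I$ coordinates. The coordinate at $u$ of a vector in $\cH$ is $\Pi_I(T,u)^{D-C\ell}$ times a polynomial of degree less than $st+sC\ell$. Hence
\begin{equation}\label{Hup}
\dim\cH\le s(t+C\ell)R_I\le s\ell\,(C+6n/e)\,R_I .
\end{equation}

\noindent\textbf{Step 2: a lower bound for $\dim\cH$.}
For $i\in I$ and $b\in B_i$, call $\{u\in\Omega_I:u_i=b\}$ the slice $(i,b)$, and identify it with $\Omega_{I\setminus\{i\}}$. Let $W_{i,b}$ be the space $W_b$ of Lemma \ref{special} for the index set $I\setminus\{i\}$.

For $0\le\nu\le(C-4)\ell$, let $\cH_\nu$ consist of the vectors in $\cH$ whose restriction to each slice $(i,b)$ is divisible by $(T-b)^{D-\nu}$. For $\nu\ge1$, taking the Taylor coefficient of $(T-b)^{D-\nu}$ on each slice defines a linear map
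$$\Lambda_\nu:\cH_\nu\longrightarrow\bigoplus_{i\in I}\bigoplus_{b\in B_i}\F^{\Omega_{I\setminus\{i\}}}$$
with kernel $\cH_{\nu-1}$. We claim that its image contains $\bigoplus_{i,b}W_{i,b}$.

Fix $(i,b)$, and write $z=T-b$ and $Y=\Pi_{I\setminus\{i\}}^D$. On this slice $\Pi_I^D=z^DY$. Let $w$ be the coefficient of $z^l$ in $QY$, where $l<2\ell$ and $Q\in\cQ_e(I\setminus\{i\})$. Such vectors $w$ span $W_{i,b}$. Consider the differential operator
$$\mathcal L=\partial^{\nu+l}\circ z^{D+l}\circ\partial^{l}\circ z^{-D}.$$
It satisfies
\begin{equation}\label{lead}
\mathcal L(z^DQY)\equiv l!\,(D+l)(D+l-1)\cdots(D-\nu+1)\,w\,z^{D-\nu}\pmod{z^{D-\nu+1}}.
\end{equation}
The scalar here is nonzero in $\F$, because $\nu\le D$ and $D+l<p$.

By the Leibniz rule $\mathcal L$ has polynomial coefficients. So we can write $\mathcal L=\sum_{j\le\nu+2l}\partial^j\circ g_j$ with $g_j\in\F[T]$. Let $G_j$ be the polynomial that Lemma \ref{interp2} gives for $g=g_jQ$, and put
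$$H=\sum_{j\le\nu+2l}\partial^j(G_j\Pi_I^D).$$
Since $\nu+2l<C\ell$, we have $H\in\cH$.

On the slice $(i,b)$, the difference $G_j\Pi_I^D-g_jz^DQY$ is divisible by $z^{D+4\ell}$. On any other slice $(i',b')$, the vector $G_j\Pi_I^D$ is divisible by $(T-b')^{D+4\ell}$. Moreover $D+4\ell-j>D-\nu$ for all $j\le\nu+2l$. Together with \eqref{lead}, this shows that $H\in\cH_\nu$, and that $\Lambda_\nu(H)$ is a nonzero multiple of $w$ on the slice $(i,b)$ and zero on all other slices. This proves the claim.

Summing over $\nu$ and applying Lemma \ref{special}, we obtain
\begin{equation}\label{Hlow}
\dim\cH\ge(C-4)\ell\sum_{i\in I}(n_i-r)R_{I\setminus\{i\}}.
\end{equation}

\noindent\textbf{Step 3: comparing the bounds.}
Since $n_i\ge n/2$, the induction hypothesis shows that each term of the sum in \eqref{Hlow} is at least $(1-2r/n)\theta^{s-1}|\Omega_I|$. The sum has $s$ terms, which cancels the factor $s$ in \eqref{Hup}. We conclude that $R_I\ge\theta^s|\Omega_I|$.
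\end{proof}

\section{Proving the character sum estimate using error locators}\label{locators}

The idea is as follows. If $\chi(a-b)$ had the same sign for well over three quarters of the pairs, then polynomials of low degree would locate the exceptions. Multiplying by these polynomials traps all derivatives of $\Pi^D$ in a space that is small by Lemma \ref{small}. This is incompatible with Proposition \ref{lower}.

\begin{proof}[Proof of Theorem \ref{charsum}]
Define the constants
$$\eta=\frac\varepsilon4,\qquad C=\lceil1000\eta^{-3}\rceil,\qquad c=\frac{\eta^2}{200\log C},$$
and assume throughout that $p$ is large in terms of $\varepsilon$. Let $n$ be the largest even integer not exceeding $p^{1/2-2c}$, and put
$$r=\Big\lfloor\frac{\log p}{4\log C}\Big\rfloor,\qquad
e=\Big\lfloor\frac{\eta n}{16}\Big\rfloor,\qquad
J=\Big\lceil\frac{2p}{\eta n}\Big\rceil,\qquad
L=\Big\lfloor\Big(\frac12-\eta\Big)r(J-n)\Big\rfloor,$$
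$$d=\frac{p-1}2,\qquad D=d+L,\qquad M=(r+1)L .$$
Then $J>2n$, $M\le r^2J=o(p)$, $C^rn\le p^{3/4}$ and $n/e\le17/\eta$. In particular $e,C,D$ satisfy the hypotheses of Proposition \ref{lower}.

Suppose that the theorem fails, so that $\sigma\sum_{a\in A,b\in B}\chi(a-b)>(\frac12+\varepsilon)|A||B|$ for some sign $\sigma$. By averaging, we may replace $A$ by a subset of size $n$ for which this inequality still holds. At least $\varepsilon|B|/2$ elements $b\in B$ then satisfy
$$\sigma\sum_{a\in A}\chi(a-b)\ge\frac{1+\varepsilon}2\,n.$$
Since $\varepsilon|B|/2\ge(r+1)n$, we can choose among them sets $B_1,\dots,B_r$ of size $n$, disjoint from each other and from $A$. Call a pair $(a,b)\in A\times B_i$ \emph{bad} if $\chi(a-b)=-\sigma$. Each $A\times B_i$ contains at most $(\frac14-\eta)n^2$ bad pairs.

\medskip
\noindent\textbf{Step 1: the error locators.}
For each $i$ we look for a nonzero $v_i\in\F[T,u_i]$ with
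\begin{equation}\label{locator}
\deg_{u_i}v_i<\frac n2,\qquad \deg_Tv_i\le\Big(\frac12-2\eta\Big)nJ,\qquad (T-a)^J\mid v_i(T,b)\ \text{ for all bad }(a,b)\in A\times B_i .
\end{equation}
There are more than $(\frac14-\eta)n^2J$ unknown coefficients, and at most that many homogeneous linear conditions. So $v_i$ exists.

Fewer than $n/2$ elements $b\in B_i$ satisfy $v_i(T,b)=0$ identically. For each of them, divide $v_i$ once by $u_i-b$ and delete $b$ from $B_i$. We keep the same notation afterwards. Now $n_i=|B_i|>n/2$, the conditions \eqref{locator} still hold, and
$$\deg_{u_i}v_i<n_i-\frac n2\le\frac{n_i}2,\qquad v_i(T,b)\ne0\quad(b\in B_i).$$
From here on we use the notation of Section \ref{upper} for these sets, with any $x_0\in A$.

\medskip
\noindent\textbf{Step 2: a small space.}
Let $\cC\subseteq\F^\Omega$ be spanned by the products $\prod_i\phi_i(u_i)$ of functions $\phi_i:B_i\to\F$ such that, for all but at most $(\frac12-\eta)r$ indices $i$, the function $\phi_i$ is a polynomial of degree less than $n_i/2$. Put
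$$\cV=\cJ_{-d}\,\cJ_D\,\cQ_e\,\cC .$$
Two applications of Lemma \ref{small} give $\dim\cV\le(1+M/e)^2\dim(\cQ_{3e}\cC)$.

Every function on $B_i$ is a polynomial of degree less than $n_i$. So $\cQ_{3e}\cC$ lies in the span of the monomials $\prod_iu_i^{\beta_i}$ with $0\le\beta_i<n_i$ in which $\beta_i\ge n_i/2+3e$ for at most $(\frac12-\eta)r$ indices. If the $\beta_i$ are chosen independently and uniformly, then $\beta_i\ge n_i/2+3e$ has probability at least
$$\frac12-\frac{3e+1}{n_i}\ge\frac12-\frac{8e}n\ge\frac12-\frac\eta2 .$$
By Hoeffding's inequality, the proportion of monomials in question is at most $\exp(-\eta^2r/2)$. Therefore
\begin{equation}\label{Vup}
\dim\cV\le\Big(1+\frac Me\Big)^2\exp(-\eta^2r/2)\,|\Omega| .
\end{equation}

\noindent\textbf{Step 3: vanishing on $A$.}
Choose any integers $0\le j_1,\dots,j_r<n$ and any $Q\in\cQ_e$, and put $v=\prod_i\partial^{j_i}v_i(T,u_i)$. Let $\cV_K$ be the $K$-span of $\cV$ in $K^\Omega$. We show that
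\begin{equation}\label{trapped}
Q\,v\,\Pi^D\in\cV_K .
\end{equation}

Fix $a\in A$ and expand in powers of $z=T-a$. For $l_i<J-n$, the coefficient of $z^{l_i}$ in $\partial^{j_i}v_i$ is a polynomial in $u_i$ of degree less than $n_i/2$. By \eqref{locator} it vanishes at every $b\in B_i$ for which $(a,b)$ is bad. On $B_i$, multiplying it by $\chi(a-u_i)$ is therefore the same as multiplying it by $\sigma$. If $l_1+\dots+l_r<L$, then at most $(\frac12-\eta)r$ of the $l_i$ are at least $J-n$. By Euler's criterion $\Pi(a,u)^d=\prod_i\chi(a-u_i)$, so
\begin{equation}\label{inC}
\text{the coefficients of }z^0,\dots,z^{L-1}\text{ in }\Pi(a,u)^d\,v(a+z,u)\text{ lie in }\cC .
\end{equation}

Next, for $j<L$ put $P_j=\Pi^{-d}\,\partial^j(\Pi^D)$. Since $D=d+L$, this is a polynomial in $T$ of degree at most $rL$. Its value at $a$ is thus a linear combination of its Taylor coefficients at $x_0$ of order at most $rL$. As $rL+j<M$, these coefficients lie in $\cJ_{-d}\cJ_D$. Hence
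$$\Pi(a+z,u)^D\equiv\Pi(a,u)^d\sum_{j<L}\frac{P_j(a,u)}{j!}z^j\pmod{z^L},\qquad P_j(a,\cdot)\in\cJ_{-d}\cJ_D .$$
Combining this with \eqref{inC}, we see that the first $L$ Taylor coefficients of $Qv\Pi^D$ at $a$ lie in $\cV$. The space $\cV$ does not depend on $a$.

Now apply to $Qv\Pi^D$ any linear form on $\F^\Omega$ that vanishes on $\cV$. The result is a polynomial $\Psi(T)$ with a zero of order at least $L$ at each of the $n$ points of $A$. Its degree is at most $r(\frac12-2\eta)nJ+rD$. Using $\eta nJ\ge2p$, $n^2\le p$ and $D<p$, we find
$$nL-r\Big(\frac12-2\eta\Big)nJ-rD\ \ge\ r\Big(\eta nJ-\frac{n^2}2-D\Big)-n\ \ge\ \frac{rp}2-n>0 .$$
So $\Psi=0$ for every such form, which proves \eqref{trapped}.

\medskip
\noindent\textbf{Step 4: removing the locators.}
Let $E_i\subseteq K^{B_i}$ be the $K$-span of the vectors $\partial^jv_i$ with $j<n$. The spans of successive derivatives increase strictly until they become stable under $\partial$. Since $n_i\le n$, the space $E_i$ is stable under $\partial$.

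Write $v_i=\sum_{j<p}T^jf_{i,j}$ with $f_{i,j}\in\F[T^p]^{B_i}$. Then $\partial^jv_i$ equals $j!\,f_{i,j}$ plus a $K$-linear combination of the $f_{i,j'}$ with $j'>j$. By downward induction, every $f_{i,j}$ lies in $E_i$. For each $b\in B_i$ some $f_{i,j}$ is nonzero at $b$, because $v_i(T,b)\ne0$. The field $\F(T^p)$ is infinite, so some $\F(T^p)$-linear combination $f_i$ of the $f_{i,j}$ has no zero coordinate. It satisfies $f_i\in E_i$ and $\partial f_i=0$.

Put $f(u)=\prod_if_i(u_i)$. This vector is a $K$-linear combination of the vectors $v$ of Step 3, so $fQ\Pi^D\in\cV_K$ for all $Q\in\cQ_e$. The space $\cV_K$ is spanned by constant vectors, and is therefore stable under $\partial$. As $\partial f=0$, it follows that
$$f\,Q\,\partial^j(\Pi^D)\in\cV_K\qquad(Q\in\cQ_e,\ j\ge0).$$
Multiplication by $f$ is invertible on $K^\Omega$. Proposition \ref{lower} now gives $\dim\cV\ge\theta^r|\Omega|$, where
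$$\theta\ge1-\frac{4+6n/e}C-\frac{2r}n\ge1-\frac{\eta^2}8\ge\exp(-\eta^2/4).$$

Comparing with \eqref{Vup}, we get $\exp(\eta^2r/4)\le(1+M/e)^2$. By the choice of $r$ and $c$, the left side is at least $p^{12c}$. Since $M/e=\mathcal O_\eta(r^2p/n^2)$, the right side is $\mathcal O_\eta(p^{8c}\log^4p)$. For large $p$ this is a contradiction.
\end{proof}

\section{Concluding remarks}

The estimate \eqref{AYbound} uses only the skew-symmetry of the signs in the Gramian matrix. We have shown that, on all rectangles with sides at least $p^{1/2-c}$, these signs have mean at most $\frac12+\varepsilon$ in absolute value. This halves the RIP estimate in both residue classes of $p$ modulo $4$. The gain is asymptotic: our proof needs $p$ to be very large, and it does not improve \eqref{AYbound} for matrices of practical size.

The factor $\frac12$ has a simple origin. If a proportion $\beta$ of the pairs is bad, then counting coefficients gives a locator of degree about $\rho n$ in $u_i$ and $(\beta/\rho)nJ$ in $T$. Steps 2 and 3 of Section \ref{locators} together require $\beta/\rho<1-\rho$. The best choice is $\rho=\frac12$, which allows any $\beta<\frac14$. A different choice of degrees will therefore not lower the factor. If Theorem \ref{charsum} held with $\varepsilon$ in place of $\frac12+\varepsilon$, the argument of Section \ref{halving} would give $\delta_k\to0$ for some $k$ with $k/\sqrt p\to\infty$. Whether the Paley matrix passes the square-root barrier in this sense remains open.

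\end{document}
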